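# The price of monotonicity in estimating smooth functionals from interval censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how smooth the functions $c$ must be if a single estimated distribution function is to estimate all the functionals $\int c\,dF$ efficiently under interval censoring, case 2. We assume that $F$ has a positive continuous density on $[0,1]$ and that the distribution of the observation times is known. If the density of the observation times is bounded away from zero and infinity, the critical Hölder exponent of $c$ is $(1+\sqrt3)/2$. Under the usual conditions for separated observation times it is $3/2$. Its minimum over all distributions of the observation times is $(1+\sqrt5)/4$. Below the critical exponent every estimator which is a distribution function, in particular the NPMLE, fails to be $\sqrt n$-consistent for some fixed $F$ and $c$. Above it we construct an efficient one. Without monotonicity the three exponents are $1$, $1$ and $1/2$. We also find the best polynomial rates below the critical exponents, and treat densities which are Hölder continuous of order less than $1/2$.

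*AMS subject classifications.* 62G05, 62G20, 62N01.
*Key words and phrases.* Interval censoring, plug-in estimators, asymptotic efficiency, lower bounds.

## 1 Introduction

A distribution function cannot usually be estimated at rate $\sqrt n$ from interval censored data, but its smooth functionals can. The standard procedure is to compute one distribution function $\hat F_n$, such as the nonparametric maximum likelihood estimator (NPMLE), and to insert it into each functional of interest. This paper determines how far that procedure can be taken for linear functionals $\int c\,dF$. We consider case 2, in which each individual is examined at two times $T<U$.

GROENEBOOM AND WELLNER (1992) and HUANG AND WELLNER (1995) prove efficiency of the NPMLE for smooth functionals when there is one observation time.

For case 2, Theorem 4.3 in GROENEBOOM (1995), proved in GESKUS AND GROENEBOOM (1997), gives efficiency when $U-T$ stays away from zero (the *separated* case). Its condition (L2) requires the derivative $c'$ to be Lipschitz. GESKUS AND GROENEBOOM (1999) treat the non-separated case. In the separated case the rate $\sqrt n$ is also known for $c'$ of bounded variation; see (3.4) in GROENEBOOM (2013). Functionals of least squares estimators are discussed in GROENEBOOM (2025).

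The information bound, however, is finite under much weaker conditions on $c$. For a single functional one can use a linear estimator tailored to it, as in POLYANSKIY AND WU (2019). One might therefore expect that a better analysis, or a better distribution function $\hat F_n$, would remove the extra smoothness.

We show that only part of it can be removed, and determine which part. For positive continuous densities and a known density $h$ of $(T,U)$, the critical Hölder exponents of $c$ are as follows.

| Observation times | $\hat F_n$ need not be monotone | $\hat F_n$ is a distribution function |
|---|---|---|
| separated; $h$ bounded; sum of the marginal densities bounded away from $0$ | $1$ | $3/2$ |
| $h$ bounded away from $0$ and $\infty$ | $1$ | $(1+\sqrt3)/2\approx1.366$ |
| best possible distribution | $1/2$ | $(1+\sqrt5)/4\approx0.809$ |

In particular, (L2) cannot be replaced by a Hölder condition of order less than $1/2$ on $c'$. This holds for the NPMLE, for the weighted least squares estimators of GROENEBOOM (1995) with any weights, and for every other estimator which is a distribution function.

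The irrational exponents have a simple informal explanation. Let $h(t,u)$ be of order $(u-t)^{\kappa-2}$, and let $c$ have Hölder exponent $\alpha$. About $N=nm^{-\kappa}$ of the hidden variables are caught in intervals of length of order $1/m$. Ignoring the structure of $F$ at this scale causes an error $m^{-\alpha}$. A probability measure can exploit these rare observations only by concentrating its mass near them, and then it makes an integration error $N^{-\alpha-1/2}$ for some other function $c$. Both errors equal $n^{-1/2}$ when $4\alpha^2=\kappa(1+2\alpha)$. The last two rows of the table correspond to $\kappa=2$ and $\kappa=1$.

The closest impossibility results that we know concern direct observations. BICKEL AND RITOV (2003) show that a rate optimal estimator cannot be efficient for very large classes of functionals. HAN (2021) proves a lower bound for plug-in estimation of symmetric properties of discrete distributions. Like Han, we pair each alternative with a functional adapted to it. Our alternatives form a hypercube of the type used in Assouad's lemma, and the error $N^{-\alpha-1/2}$ is obtained by the random sign argument of BAKHVALOV (1959) for numerical integration. The value of short observation intervals for pointwise estimation is pointed out in GROENEBOOM (1995) and BIRGÉ (1999).

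Section 2 states the results. Section 3 proves the lower bounds and Section 4 constructs the estimators.

## 2 Estimation of smooth functionals

### 2.1 The model and the information bound

**Interval censoring, case 2.** Let $X$ have distribution $F$ with density $f$ on $[0,1]$. Let $(T,U)$ be independent of $X$, with distribution $H$ on $\{0\le t<u\le1\}$. We observe $n$ independent copies of $Z=(T,U,I)$, where $I$ is the one of the intervals $[0,T]$, $(T,U]$, $(U,1]$ which contains $X$. We put $\delta=1_{\{X\le T\}}$ and $\gamma=1_{\{T<X\le U\}}$.

The distribution of $Z$ is $Q_f$, and $\|\cdot\|_f$ is the norm of $L_2(Q_f)$. We identify distribution functions with measures and write $Fg=\int g\,dF$. The length of $I$ is $|I|$. The letter $C$ denotes positive constants which do not depend on $n$, and $\asymp$ means equality up to such constants.

Let $C^0$ be the Banach space of continuous functions on $[0,1]$. For $0<\alpha\le1$ let $C^\alpha$ be the usual Hölder space, and for $1<\alpha<2$ the space of functions with derivative in $C^{\alpha-1}$. Let $\mathcal D_\beta$ be the set of strictly positive probability densities in $C^\beta$. Throughout,
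$$\alpha>0,\qquad 0\le\beta<\tfrac12,\qquad s:=\alpha+\beta<2. \tag{1}$$

The adjoint of the score operator is the contraction $A:L_2(Q_f)\to L_2(F)$ given by
$$Ab(x)=E\{b(Z)\mid X=x\}.$$
This formula does not involve $f$, and the norms $\|\cdot\|_f$, $f\in\mathcal D_0$, are equivalent. For $c$ in the range $\mathcal R(A)$, let $B_fc$ be the solution of $Ab=c$ with smallest norm $\|b\|_f$. The map $B_f$ is linear and $B_f1=1$.

By VAN DER VAART (1991) (see also Theorem 4.2 in GROENEBOOM (1995)), the functional $F\mapsto Fc$ is pathwise differentiable if and only if $c\in\mathcal R(A)$. Its canonical gradient is then $\tilde\theta_{f,c}=B_fc-Fc$.

**Definition 2.1.** A *signed estimator* $\hat F_n$ is a finite signed measure on $[0,1]$ of total mass one, computed measurably from the sample. It may depend on $H,\alpha,\beta$, but not on $c$. It is *proper* if it is a probability measure. It is *efficient on* $\mathcal D_\beta\times C^\alpha$ if $C^\alpha\subset\mathcal R(A)$ and, for every $f\in\mathcal D_\beta$ and $c\in C^\alpha$,
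$$(\hat F_n-F)c=n^{-1}\sum_{i=1}^n\tilde\theta_{f,c}(Z_i)+o_p(n^{-1/2}). \tag{2}$$

The NPMLE and the least squares estimators are proper, wherever in $[0,1]$ one puts the mass which they leave unassigned.

### 2.2 The critical exponents

We use the following conditions on the observation times.

**(A$_\kappa$)** For $1<\kappa\le3$: $H$ has a density $h$ with $h(t,u)\le C(u-t)^{\kappa-2}$. For $\kappa=1$: $H$ is arbitrary.

**(B$_\kappa$)** For $1<\kappa<3$: $H$ has a density $h$ with $h(t,u)\ge C^{-1}(u-t)^{\kappa-2}$. For $\kappa=3$: $H$ has a density whose marginals satisfy $h_1+h_2\ge C^{-1}$.

Each (B$_\kappa$) implies (B$_3$). The separated case, as described by conditions (S1) to (S3) of GROENEBOOM (1995), satisfies (A$_3$) and (B$_3$). A density bounded away from zero and infinity satisfies (A$_2$) and (B$_2$).

Define
$$\rho=\min\{2,\kappa\},\qquad \lambda=\frac{2s}{1+2\alpha},\qquad d=\min\{3,\kappa+\lambda\},\qquad r=\frac sd .$$
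It follows from (1) that
$$2\beta<\lambda<1,\qquad \lambda(\alpha+\tfrac12)=s,\qquad 1<d\le1+\rho. \tag{3}$$

For signed estimators the critical exponent is the one for differentiability.

**Proposition 1.**

*(i) Under* (B$_\kappa$)*, if $\alpha>\rho/2$, there is a signed estimator which is efficient on $\mathcal D_0\times C^\alpha$.*

*(ii) Under* (A$_\kappa$)*, if $\alpha<\rho/2$, then $C^\alpha\not\subset\mathcal R(A)$.*

The next two theorems describe proper estimators. Note that $\mathcal D_\beta\times C^\alpha$ is an open subset of a complete metric space. A meagre subset therefore has dense complement.

**Theorem 2.1.** *Assume (1) and* (A$_\kappa$)*, where $1\le\kappa\le3$. Let $\hat F_n$ be any sequence of proper estimators, and let $q>r$. Then the set of pairs $(f,c)$ for which*
$$(\hat F_n-F)c=O_p(n^{-q})\quad\text{under }f$$
*is meagre in $\mathcal D_\beta\times C^\alpha$.*

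**Theorem 2.2.** *Assume (1) and* (B$_\kappa$)*, where $1<\kappa\le3$, and let $H$ be known. If $r>1/2$, there is a proper estimator which is efficient on $\mathcal D_\beta\times C^\alpha$. If $r\le1/2$, there is a proper estimator such that*
$$(\hat F_n-F)c=O_p(n^{-r}\log^5n)\qquad\text{for all }(f,c)\in\mathcal D_\beta\times C^\alpha .$$

The inequality $r>1/2$ holds exactly when $s>3/2$ or $2\alpha\lambda>\kappa$. In either case $\alpha>\rho/2$. Solving for $\alpha$ gives the following result.

**Corollary 2.1.** *Let $\alpha_\kappa$ be the positive root of $4\alpha(\alpha+\beta)=\kappa(1+2\alpha)$, and put*
$$\alpha^*=\min\{3/2-\beta,\ \alpha_\kappa\}.$$
*Under* (A$_\kappa$)*, if $\alpha<\alpha^*$, no proper estimator is $\sqrt n$-consistent for all $(f,c)\in\mathcal D_\beta\times C^\alpha$. Under* (B$_\kappa$)*, with $H$ known, if $\alpha>\alpha^*$, some proper estimator is efficient on this set.*

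For $\beta=0$ and $\kappa=3,2,1$ we obtain the last column of the table. In its last row, the lower bounds hold for every $H$. They are matched by the density proportional to
$$\frac1{(u-t)\log^2\{2/(u-t)\}},$$
which satisfies (B$_\kappa$) for every $\kappa>1$.

**Remark 2.1.** The gap $\alpha^*-\rho/2$ between proper and signed estimators is positive for every $\beta<1/2$, and tends to zero as $\beta\uparrow1/2$.

**Remark 2.2.** We do not decide the boundary case $\alpha=\alpha^*$, and we do not claim that the NPMLE attains the bounds. The estimators of Theorem 2.2 use $H$, $\alpha$ and $\beta$. Theorem 2.1 applies whether or not these are known.

## 3 Lower bounds

Throughout this section we assume (A$_\kappa$).

### 3.1 Information about local perturbations

Fix $f_*\in\mathcal D_\beta$ and $\vartheta>1/d$. Let $m$ be a power of $2$ with $m\asymp n^\vartheta$, and put $\eta=m^{-\beta}/\log m$.

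Divide $[1/4,3/4]$ into $m/2$ intervals of length $1/m$, with interiors $J_j=(x_j,x_j+1/m)$. Take a nonzero smooth function $\psi$ with support in $(0,1)$, $|\psi|\le1$ and $\int\psi=0$. For $\sigma\in\{-1,1\}^{m/2}$ define
$$\psi_j(x)=\psi(m(x-x_j)),\qquad g_\sigma=\sum_j\sigma_j\psi_j,\qquad f_\sigma=f_*+\eta g_\sigma .$$
Uniformly in $\sigma$, we have $f_\sigma\to f_*$ in $C^\beta$, and $m^{-\alpha}g_\sigma$ is bounded in $C^\alpha$. Moreover $\int g_\sigma^2=v:=\frac12\int\psi^2$.

Let $\sigma$ be uniformly distributed, and draw the sample from $Q_{f_\sigma}$. Put
$$\mu_j=E\{\sigma_j\mid Z_1,\dots,Z_n,\ (\sigma_i)_{i\ne j}\}.$$
We write $|\cdot|_p$ for the $\ell_p$-norm of a vector.

**Lemma 3.1.** *There is a $p\ge2$ such that, for large $n$,*
$$E|\mu|_p^p\le C\eta^p(1+nm^{-\kappa}).$$

**Proof:** Let $\sigma^j$ be $\sigma$ with the $j$th sign reversed, and let $E_\sigma$ denote expectation given $\sigma$. Define
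$$\xi_j(Z)=\log\frac{F_\sigma(I)}{F_{\sigma^j}(I)},\qquad \zeta_j(Z)=\min\Big\{1,\frac1{m|I|}\Big\}\,1_{\{I\text{ has an endpoint in }J_j\}},$$
and $\Lambda_j=\sum_i\xi_j(Z_i)$. By Bayes' formula,
$$|\mu_j|=|\tanh(\Lambda_j/2)|\le\min\{1,|\Lambda_j|\}.$$
Since $\int\psi_j=0$, we have $|\int_I\psi_j|\le|I|\zeta_j$, and hence $|\xi_j|\le C\eta\zeta_j$. Since $E_\sigma e^{-\xi_j}=1$, we also have $|E_\sigma\xi_j|\le CE_\sigma\xi_j^2$.

First let $\kappa=1$. At most two of the $\zeta_j$ are nonzero, and $E_\sigma|I|^{-1}\le3\sup f_\sigma$. So
$$\sum_jE_\sigma\zeta_j^2\le\frac2mE_\sigma|I|^{-1}\le\frac Cm. \tag{4}$$
With $y_j=n\eta^2E_\sigma\zeta_j^2$ we have
$$E_\sigma\mu_j^2\le\min\{1,C(y_j+y_j^2)\}\le Cy_j.$$
Summing over $j$ proves the lemma with $p=2$.

Now let $\kappa>1$. The marginal densities of $H$ are bounded. An interval $[0,T]$ or $(U,1]$ with an endpoint in $J_j$ has length at least $1/4$. The interval $(T,U]$ contains $X$ with conditional probability at most $C(U-T)$. Therefore
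$$E_\sigma\zeta_j^p\le\frac Cm\Big\{m^{-p}+\int_0^1y^{\kappa-1}\min\{1,(my)^{-p}\}\,dy\Big\},$$
which gives
$$E_\sigma\zeta_j^2\le Cm^{-1-\rho}\log m,\qquad E_\sigma\zeta_j^p\le Cm^{-1-\kappa}\quad(p>3). \tag{5}$$
Rosenthal's inequality states that, for independent centered variables $Y_i$ and $p\ge2$,
$$E\Big|\sum Y_i\Big|^p\le C_p\Big\{\Big(\sum EY_i^2\Big)^{p/2}+\sum E|Y_i|^p\Big\}.$$
With $w_n=nm^{-1-\rho}\log m$ it yields
$$E_\sigma|\Lambda_j|^p\le C\eta^p\big\{w_n^p+w_n^{p/2}+nm^{-1-\kappa}\big\}.$$
By (3), $\vartheta(1+\rho)>1$, so $w_n$ decreases polynomially in $n$. Choose $p>3$ so large that $mw_n^{p/2}\to0$, and sum over $j$. □

**Proof of Proposition 1(ii):** Suppose $C^\alpha\subset\mathcal R(A)$, and take $f=1$. By the closed graph theorem, $B_f:C^\alpha\to L_2(Q_f)$ is bounded. Put $g=\sum_j\psi_j$ and $\ell(Z)=|I|^{-1}\int_Ig$. Then $\ell^2\le2\sum_j\zeta_j^2$. The bounds (4) and (5) also hold under $f$, so
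$$v=\int g\,AB_fg\,dx=\int\ell\,B_fg\,dQ_f\le Cm^\alpha(m^{-\rho}\log m)^{1/2}.$$
Letting $m\to\infty$ shows that $\alpha\ge\rho/2$. □

### 3.2 The effect of monotonicity

**Lemma 3.2.** *For any sequence of proper estimators there are densities $f_n\in\mathcal D_\beta$, converging to $f_*$ in $C^\beta$, and functions $c_n$, bounded in $C^\alpha$, such that for large $n$*
$$P_{f_n}\big\{|(\hat F_n-F_n)c_n|\ge m^{-s}/\log^3m\big\}\ge3/32 .$$
*Here $F_n$ is the distribution with density $f_n$.*

**Proof:** We keep $\sigma$ random. Put
$$a_j=(\hat F_n-F_*)\psi_j,\qquad \tau=m^{-\lambda/2}.$$
The vector $a$ is a function of the data. Since $\hat F_n$ is a probability measure, $|a|_1\le2$. We use one test function when $|a|_2\le\tau$ and another when $|a|_2>\tau$.

I. Let $\bar a=a1_{\{|a|_2\le\tau\}}$ and $S=\langle\sigma,\bar a\rangle$. Take $p$ from Lemma 3.1. Hölder's inequality gives
$$|\langle\mu,\bar a\rangle|\le|\mu|_p\,|\bar a|_1^{1-2/p}\,|\bar a|_2^{2/p}.$$
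Since $\vartheta(\kappa+\lambda)>1$, it follows that
$$E|\langle\mu,\bar a\rangle|^p\le C\eta^p\big(m^{-\lambda}+nm^{-\kappa-\lambda}\big)=o(\eta^p). \tag{6}$$
The variable $\bar a_j(S-\sigma_j\bar a_j)$ is a function of the data and $(\sigma_i)_{i\neq j}$. Conditioning on these, we get
$$\begin{aligned}ES^2&=E|\bar a|_2^2+\sum_jE\{\mu_j\bar a_j(S-\sigma_j\bar a_j)\}\\&\le2\tau^2+E\{S\langle\mu,\bar a\rangle\}\\&\le2\tau^2+\tfrac12ES^2+\tfrac12E\langle\mu,\bar a\rangle^2 .\end{aligned}$$
We have $\tau=o(\eta)$, because $\lambda>2\beta$. Together with (6), this gives $ES^2=o(\eta^2)$. Now
$$(\hat F_n-F_\sigma)(m^{-\alpha}g_\sigma)=m^{-\alpha}\{\langle\sigma,a\rangle-\eta v\}.$$
So with probability at least $P\{|a|_2\le\tau\}-o(1)$, the absolute error for the function $m^{-\alpha}g_\sigma$ is at least $vm^{-s}/(2\log m)$.

II. Suppose $|a|_2>\tau$. We have $|a_j|\le\hat F_n(J_j)+C/m$, and $m^{-1/2}=o(\tau)$ because $\lambda<1$. Hence, for large $n$,
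$$\sum_j\hat F_n(J_j)^2\ge\tau^2/4 .$$
Let $M$ be a power of $2$ with $M\asymp m^\lambda\log m$. For large $n$ it divides $m$. Take a smooth function $\chi$ with $1_{[0,1]}\le\chi\le1_{[-1,2]}$, and put $\chi_l(x)=\chi(Mx-l+1)$ for $1\le l\le M$.

Each $J_j$ lies in an interval $[(l-1)/M,l/M]$, on which $\chi_l=1$. Merging nonnegative masses cannot decrease their sum of squares. Therefore
$$\sum_l(\hat F_n\chi_l)^2\ge\tau^2/4,\qquad\text{whereas}\qquad\sum_l(F_\sigma\chi_l)^2\le C/M=o(\tau^2).$$
The vector $z$ with $z_l=(\hat F_n-F_\sigma)\chi_l$ thus satisfies $|z|_2\ge\tau/4$ for large $n$.

Let $\varepsilon_1,\dots,\varepsilon_M$ be independent random signs, independent of everything else. Given $z$, the variable $\langle\varepsilon,z\rangle$ has second moment $|z|_2^2$ and fourth moment at most $3|z|_2^4$. By the Paley–Zygmund inequality, $|\langle\varepsilon,z\rangle|\ge|z|_2/2$ with conditional probability at least $3/16$.

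The functions $M^{-\alpha}\sum_l\varepsilon_l\chi_l$ are bounded in $C^\alpha$. With probability at least $\frac3{16}P\{|a|_2>\tau\}$, the absolute error for this function is at least
$$M^{-\alpha}\tau/8\asymp m^{-s}(\log m)^{-\alpha}.$$

III. One of the events $\{|a|_2\le\tau\}$ and $\{|a|_2>\tau\}$ has probability at least $1/2$. By step I or step II, the asserted inequality holds on average over $\sigma$ and $\varepsilon$. It therefore holds for some fixed choice of these signs. □

**Proof of Theorem 2.1:** Choose $\vartheta$ with $1/d<\vartheta<q/s$. For an integer $K\ge1$ let
$$\mathcal E_K=\Big\{(f,c):\ P_f\{|(\hat F_n-F)c|>Kn^{-q}\}\le1/25\ \text{ for all }n\Big\}.$$
The set in the theorem is contained in $\bigcup_K\mathcal E_K$.

Each $\mathcal E_K$ is closed. Indeed, along a convergent sequence of pairs and for fixed $n$, the laws of the sample converge in total variation, and the errors converge uniformly over all samples.

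Suppose $\mathcal E_K$ has an interior point $(f_*,c_*)$, and apply Lemma 3.2 to this $f_*$. For a small fixed $\epsilon>0$ and all large $n$, both $(f_n,c_*)$ and $(f_n,c_*+\epsilon c_n)$ belong to $\mathcal E_K$. By linearity in $c$,
$$P_{f_n}\big\{\epsilon|(\hat F_n-F_n)c_n|>2Kn^{-q}\big\}\le2/25<3/32 .$$
This contradicts Lemma 3.2, since $n^{-q}=o(m^{-s}/\log^3m)$. So each $\mathcal E_K$ is nowhere dense. □

**Remark 3.1.** For $\kappa=1$ the number of observation times enters only through the bound on $E_\sigma|I|^{-1}$ in (4). Theorem 2.1 with $\kappa=1$ therefore holds for any fixed number of observation times per individual, independent of $X$. Further examinations of this kind cannot bring the critical exponent for $\beta=0$ below $(1+\sqrt5)/4$.

## 4 Construction of the estimators

Throughout this section we assume (B$_\kappa$). Constants may depend on $f$ and $c$, but the estimators do not. The numbers $K,k,M,m$ are powers of $2$.

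### 4.1 Solutions of the adjoint equation

Let $S_K$ be the span of the hat functions $\phi_{K,l}(x)=(1-|Kx-l|)_+$, $0\le l\le K$, on $[0,1]$. Define
$$P_Kg=\sum_lg(l/K)\,\phi_{K,l},\qquad V_Kg=\sum_l\frac{\int g\phi_{K,l}}{\int\phi_{K,l}}\,\phi_{K,l}.$$
Put $D_0=P_1$ and $D_j=P_{2^j}-P_{2^{j-1}}$ for $j\ge1$, and let
$$\mathcal N(g)=\sum_{j\ge0}2^{j\rho/2}\|D_jg\|_\infty .$$
For $c\in C^\alpha$ we have $\|c-P_Kc\|_\infty\le CK^{-\alpha}$ and $\|D_jc\|_\infty\le C2^{-j\alpha}$. So $\mathcal N(c)<\infty$ if $\alpha>\rho/2$.

If $\kappa<3$, hat functions can be estimated from short intervals alone. For $1\le l\le K-1$, let $R_{K,l}$ be the set of $(t,u)$ for which $(Kt-l,Ku-l)$ lies in
$$\big\{(-1,-\tfrac12)\times(0,\tfrac12)\big\}\cup\big\{(-\tfrac12,0)\times(\tfrac12,1)\big\},$$
and define
$$\omega_{K,l}(Z)=2K^2\,\gamma\,1_{R_{K,l}}(T,U)/h(T,U).$$
The function $2K^21_{R_{K,l}}$ is a probability density. Its marginals are uniform on $[(l-1)/K,l/K]$ and $[l/K,(l+1)/K]$, and $u-t\asymp1/K$ on its support. Hence
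$$A\omega_{K,l}=\phi_{K,l},\qquad0\le\omega_{K,l}\le CK^\kappa,\qquad\|\omega_{K,l}\|_f^2\le CK^\kappa F\phi_{K,l}\le CK^{\kappa-1}. \tag{7}$$
For fixed $K$, the functions $\omega_{K,l}$ have disjoint supports.

**Lemma 4.1.** *There is a linear map $B$ on $\bigcup_KS_K$, not depending on $f$, such that $ABg=g$, $B1=1$ and*
$$\|Bg\|_f\le C\mathcal N(g),\qquad\|B\phi_{K,l}\|_\infty\le CK^\rho,\qquad\|B\phi_{K,l}\|_f^2\le CK^{\rho-1}.$$
*Every continuous $g$ with $\mathcal N(g)<\infty$ belongs to $\mathcal R(A)$, and $\|B_fg\|_f\le C\mathcal N(g)$.*

**Proof:** Let $K=2^j$ and $e=D_jg\in S_K$. If $\kappa<2$ and $j\ge1$, then $e(0)=e(1)=0$, and we put $b_j=\sum_{l=1}^{K-1}e(l/K)\omega_{K,l}$. In all other cases we put, with $w=h_1+h_2$,
$$b_j=e(1)-\delta\,\frac{e'(T)}{w(T)}-(\delta+\gamma)\,\frac{e'(U)}{w(U)},$$
so that $Ab_j(x)=e(1)-\int_x^1e'$. In both cases $Ab_j=e$. By (7), or by the lower bound on $w$,
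$$\|b_j\|_\infty\le CK^\rho\|e\|_\infty,\qquad\|b_j\|_f^2\le CK^{\rho-1}\sum_le(l/K)^2 .$$
Define $Bg=\sum_jb_j$. The first bound of the lemma follows by the triangle inequality.

If $g$ is a hat function, then $D_jg$ has at most two nonzero values on the grid of mesh $2^{-j}$, each at most one in absolute value. The other two bounds follow by summing geometric series, using $\rho>1$.

Finally, if $\mathcal N(g)<\infty$, the series $\sum_jb_j$ converges in $L_2(Q_f)$ to a solution of $Ab=g$. □

### 4.2 Asymptotic efficiency without monotonicity

We use the standard device of estimating the canonical gradient from a small part of the sample; compare KLAASSEN (1987). Set aside three subsamples of size $n'=\lfloor n/\log n\rfloor$, with empirical measures $\mathbb Q_0,\mathbb Q_1,\mathbb Q_2$. Let $\mathbb Q$ be the empirical measure of the remaining $n-3n'$ observations.

With $k\asymp\log n$, put
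$$\tilde f=\sum_l(\mathbb Q_0B\phi_{k,l})\,\phi_{k,l}\Big/\!\int\phi_{k,l}.$$
This function has integral one and expectation $V_kf$. By Lemma 4.1, $\|\tilde f-V_kf\|_\infty=O_p(k^C/\sqrt{n'})$, so $\|\tilde f-f\|_\infty=o_p(1)$. If $\tilde f$ is not strictly positive, we replace it by $1$.

Suppose $(1+\epsilon)^{-1}\le\tilde f/f\le1+\epsilon$. The minimality of $B_{\tilde f}g$ gives $\|B_{\tilde f}g\|_f\le(1+\epsilon)\|B_fg\|_f$. Since $B_fg$ is orthogonal in $L_2(Q_f)$ to the kernel of $A$,
$$\|B_{\tilde f}g-B_fg\|_f^2\le\{(1+\epsilon)^2-1\}\,\|B_fg\|_f^2. \tag{8}$$
This continuity also allows us to choose jointly measurable versions of $B_{\tilde f}g$ for $g$ in a basis of $S_k$ containing $1$.

For $g\in\bigcup_KS_K$ define
$$b_g=B(g-P_kg)+B_{\tilde f}P_kg,\qquad Lg=\mathbb Qb_g .$$
The functional $L$ is linear and $L1=1$. Given the three subsamples, $Lg$ has mean $Fg$ and variance at most $\|b_g\|_f^2/(n-3n')$.

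**Lemma 4.2.** *Let $f\in\mathcal D_0$ and $k\le M\le n$.*

*(a) If $M^{1+\rho}\log n=o(n)$, then $\max_l|(L-F)\phi_{M,l}|=o_p(1/M)$.*

*(b) Let $c\in C^\alpha$. Let $g_n\in S_M$ depend only on the three subsamples, and suppose $\|g_n-c\|_\infty\le CM^{-\alpha}$ with probability tending to one. Then*
$$(L-F)g_n=O_p\big(n^{-1/2}(1+M^{\rho/2-\alpha})\log n\big).$$
*If $\alpha>\rho/2$, then $(L-F)g_n$ has the expansion on the right-hand side of (2).*

**Proof:** (a) By Lemma 4.1 and Bernstein's inequality, for $0<\epsilon<1$,
$$P\big\{\max_l|(\mathbb Q-Q_f)B\phi_{M,l}|>\epsilon/M\big\}\le2(M+1)\exp\{-n\epsilon^2/(CM^{1+\rho})\}\to0.$$
The remaining term is $(\mathbb Q-Q_f)(B_{\tilde f}-B)P_k\phi_{M,l}$. Each $P_k\phi_{M,l}$ is either zero or one of the $k+1$ hat functions of $S_k$. By (8) and Chebyshev's inequality, the maximum of these terms is $O_p(k^Cn^{-1/2})$. This is $o_p(1/M)$, because $\rho>1$.

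(b) With probability tending to one, $\|D_jg_n\|_\infty\le C2^{-j\alpha}$ for all $j$. Also $D_jg_n=0$ if $2^j>M$. So, with probability tending to one,
$$\|b_{g_n}\|_f\le C\mathcal N(g_n)\le C(1+M^{\rho/2-\alpha})\log n,$$
which proves the first assertion.

If $\alpha>\rho/2$, Lemma 4.1 and (8) give
$$\|b_{g_n}-B_fc\|_f\le C\mathcal N(g_n-P_kg_n)+o_p(1)\,\mathcal N(P_kg_n)+C\mathcal N(P_kg_n-c).$$
The $j$th terms of all three series are bounded by the summable sequence $C2^{j(\rho/2-\alpha)}$. In the first and third series each term tends to zero. Thus $\|b_{g_n}-B_fc\|_f=o_p(1)$, and
$$(L-F)g_n=(\mathbb Q-Q_f)B_fc+o_p(n^{-1/2}).$$
The expansion follows, since $n'=o(n)$. □

**Proof of Proposition 1(i):** Take $n/2<M\le n$, and let $\hat F_n$ put mass $L\phi_{M,l}$ at $l/M$. Then $\hat F_nc=LP_Mc$. Apply Lemma 4.2(b) to $g_n=P_Mc$, and note that $F(P_Mc-c)=O(n^{-\alpha})=o(n^{-1/2})$. □

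### 4.3 Asymptotic efficiency of a distribution function

We need one bound on the bias.

**Lemma 4.3.** *Let $f\in\mathcal D_\beta$. If $g$ is continuous and $\|D_jg\|_\infty\le2^{-j\alpha}$ for all $j\ge0$, then $|F(V_mg-g)|\le Cm^{-s}$, where $C$ does not depend on $g$.*

**Proof:** The operator $\Delta g=V_mg-g$ is symmetric in $L_2[0,1]$, and $\|\Delta f\|_\infty\le Cm^{-\beta}$. So the terms $D_jg$ with $2^j>m$ together contribute at most $Cm^{-\alpha-\beta}$.

Let $K\le m$, and let $e\in S_K$ have Lipschitz constant $\mathrm{Lip}(e)$. The function $\Delta e\in S_m$ vanishes at $l/m$ unless this point is one of the $K+1$ knots of $S_K$. At those knots it is at most $\mathrm{Lip}(e)/m$ in absolute value. Hence
$$\int|\Delta e|\le CK\,\mathrm{Lip}(e)/m^2 .$$
For $K=2^j\le m$ we have $\mathrm{Lip}(D_jg)\le2K^{1-\alpha}$, $\mathrm{Lip}(P_Kf)\le CK^{1-\beta}$ and $\|f-P_Kf\|_\infty\le CK^{-\beta}$. Therefore
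$$\Big|\int f\,\Delta D_jg\Big|\le\Big|\int(f-P_Kf)\,\Delta D_jg\Big|+\Big|\int D_jg\,\Delta P_Kf\Big|\le CK^{2-s}/m^2 .$$
Since $s<2$, the sum of these bounds is at most $Cm^{-s}$. □

**Proof of Theorem 2.2:** Take $m\asymp n^{1/d}/\log^2n$. Put $M=m$ if $d=3$, and take $M\asymp m^\lambda$ if $d<3$. In both cases $M^{1+\rho}\le Cm^d$. Together with (3), this gives
$$M^{1+\rho}\log n=o(n),\qquad M^{-\alpha-1/2}\le Cm^{-s}. \tag{9}$$
We shall construct a proper estimator for which
$$(\hat F_n-F)c=(L-F)g_n+O_p(m^{-s}), \tag{10}$$
with $g_n\in S_M$ as in Lemma 4.2(b).

This suffices. If $r>1/2$, then $\alpha>\rho/2$ and $m^{-s}=o(n^{-1/2})$, so (2) follows. If $r\le1/2$, then (9) gives
$$n^{-1/2}M^{\rho/2-\alpha}\le Cm^{-s}\le Cn^{-r}\log^4n,$$
and Lemma 4.2(b) gives the stated rate.

The formulas below define a probability measure with probability tending to one. When they do not, we let $\hat F_n$ be the uniform distribution. Step I treats $d=3$, and steps II to V treat $d<3$.

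I. Let $d=3$, and let $\hat F_n$ have density
$$\sum_l(L\phi_{m,l})\,\phi_{m,l}\Big/\!\int\phi_{m,l}.$$
Its integral is one. Since $F\phi_{m,l}\ge1/(Cm)$, Lemma 4.2(a) shows that it is positive with probability tending to one. We have $\hat F_nc=LV_mc$, and $F(V_mc-c)=O(m^{-s})$ by Lemma 4.3.

Write $V_mc=g_n+e_0\phi_{m,0}+e_m\phi_{m,m}$, where $g_n\in S_m$ agrees with $c$ at $0$ and $1$. The interior hat functions are symmetric, so $\|g_n-c\|_\infty\le Cm^{-\alpha}$. Also $|e_0|+|e_m|\le Cm^{-\min(\alpha,1)}$. By Lemma 4.2(a), the two boundary terms contribute $o_p(m^{-1-\min(\alpha,1)})=o_p(m^{-s})$ to $(L-F)V_mc$. This proves (10).

II. From now on $d=\kappa+\lambda<3$, so (7) is available. We have
$$M=o(m),\qquad Mm^\kappa/n'\asymp(\log n)^{1-2d}=o(1/\log n). \tag{11}$$
For $i=1,2$ let $\nu_i$ be the nonnegative measure with density
$$m\sum_{l=1}^{m-1}(\mathbb Q_i\omega_{m,l})\,\phi_{m,l}.$$
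It consists of narrow spikes near hidden variables of subsample $i$ which were caught in short intervals.

For bounded $g$, the variable $\nu_ig$ is an average of $n'$ independent terms, each bounded by $Cm^\kappa\|g\|_\infty$. By (7), the disjointness of the supports and Jensen's inequality,
$$|E\nu_ig-FV_mg|\le C\|g\|_\infty/m,\qquad\mathrm{var}(\nu_ig)\le\frac{Cm^\kappa}{n'}\int g^2. \tag{12}$$
Consider any $O(M)$ nonrandom functions $g$, each bounded by one and supported in an interval of length $2/M$. Uniformly over these,
$$F(V_mg-g)=\int g\,(V_mf-f)=o(1/M).$$
So (11), (12) and Bernstein's inequality give
$$\max_g|(\nu_i-F)g|=o_p(1/M). \tag{13}$$

III. We next define local linear fits with respect to $\nu_i$. For $0\le l\le M$ let $W_l$ be the support of $\phi_{M,l}$, and put
$$y_l(x)=(1,\ Mx-l)^\top1_{W_l}(x),\qquad G_{i,l}=M\int y_ly_l^\top\,d\nu_i,\qquad\pi_{i,l}=M\,(1,0)\,G_{i,l}^{-1}y_l .$$
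The eigenvalues of $M\int y_ly_l^\top dF$ are bounded away from zero and infinity, uniformly in $l$. By (13), the same holds for all the $G_{i,l}$ on an event $\Omega_i$ which depends only on subsample $i$ and has probability tending to one.

On $\Omega_i$ we have $|\pi_{i,l}|\le CM1_{W_l}$ and $\nu_i|\pi_{i,l}|\le C$. Moreover $\nu_i(\pi_{i,l}g)=g(l/M)$ for every affine function $g$. On $W_l$ the function $c$ is within $CM^{-\alpha}$ of an affine function. Hence the operator
$$\Pi_ic=\sum_l\nu_i(\pi_{i,l}c)\,\phi_{M,l}$$
satisfies, on $\Omega_i$,
$$\Pi_i1=1,\qquad\|\Pi_ic-c\|_\infty\le CM^{-\alpha}. \tag{14}$$

IV. Define
$$d\hat F_n=\frac12\sum_{i=1}^2\Big\{1+\sum_l\big[(L-\nu_{3-i})\phi_{M,l}\big]\,\pi_{i,l}\Big\}\,d\nu_i .$$
By Lemma 4.2(a) and (13), the terms in square brackets are $o_p(1/M)$, uniformly in $l$. Each point lies in at most three of the sets $W_l$. So the expression in braces tends to one uniformly, in probability, and $\hat F_n$ is nonnegative with probability tending to one.

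Rearranging the definition gives
$$\hat F_nc=\frac12\sum_{i=1}^2\big\{L\Pi_ic+\nu_{3-i}(c-\Pi_ic)\big\}. \tag{15}$$
In particular $\hat F_n1=L1=1$. Formula (15) is a version of the control variate method with sample splitting from Monte Carlo integration; see, e.g., OATES, GIROLAMI AND CHOPIN (2017). Using each subsample in both roles is what keeps the weights positive here.

V. Put $g_n=\frac12(\Pi_1c+\Pi_2c)$. By (14), it satisfies the conditions of Lemma 4.2(b). By (15), it remains to show that $(\nu_{3-i}-F)g=O_p(m^{-s})$ for $g=c-\Pi_ic$.

Condition on subsample $i$, on the event $\Omega_i$. For $2^j\le M$ we have $\|D_jg\|_\infty\le CM^{-\alpha}\le C2^{-j\alpha}$. For $2^j>M$ we have $D_jg=D_jc$. So Lemma 4.3 applies to a fixed multiple of $g$.

By that lemma, (12) and (9), the conditional mean of $(\nu_{3-i}-F)g$ is
$$O(m^{-s}+M^{-\alpha}/m)=O(m^{-s}).$$
By (12), (11) and (9), its conditional variance is at most
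$$CM^{-2\alpha}m^\kappa/n'\le CM^{-2\alpha-1}\le Cm^{-2s}.$$
This proves (10), and hence the theorem. □
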